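# Internal Growth Characterizes the PAC Properties of Scenario Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A scenario program returns the best decision that satisfies $m$ sampled constraints. Berger and Jungers showed that it is PAC whenever its internal growth function is sub-exponential. They proved the converse for stable monotone algorithms and left the general case open. We give necessary and sufficient conditions for all stable, permutation-invariant algorithms. This class contains every scenario program with a fixed tie-breaking order, including non-convex and degenerate ones.

Such an algorithm is PAC if and only if its internal growth is sub-exponential outside an event of small probability. It is PAC under arbitrary discarding of scenarios if and only if its expected logarithmic growth is sublinear. It has the confidence exponent of convex programs if and only if its worst-case growth is sub-exponential.

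The first equivalence follows from a two-sided risk–complexity law that needs no non-degeneracy assumption. Up to absolute constants, $m$ times the risk of the decision is the number of scenarios and bits needed to reconstruct it from a distribution-dependent dictionary. Examples show that the three properties are distinct, and that neither stability nor the dependence on the distribution can be removed.

## 1 Introduction

In scenario decision making, a random constraint is replaced by $m$ independent realizations, called scenarios, and a decision satisfying all of them is computed. The *risk* of this decision is the probability that it violates a new realization. The algorithm is *PAC* if its risk tends to zero in probability, uniformly over the distribution of the constraint. Convexity (Calafiore & Campi, 2006), finite VC dimension (Alamo et al., 2009) and compression (Margellos et al., 2015) each imply this property. None of them is necessary (Berger & Jungers, 2025).

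Berger & Jungers (TMLR) unified these criteria through the *internal growth function*. It counts the patterns of satisfied constraints that the algorithm can produce on a finite set, using inputs from that set only. They proved that sub-exponential internal growth implies PAC, and that the converse holds for stable monotone algorithms. Monotonicity excludes most optimization problems, including linear programs, since adding a constraint can move the optimizer out of a constraint it used to satisfy. They asked whether the converse holds in general.

In this paper, we determine what internal growth characterizes for all stable symmetric algorithms (Section 2). The literal converse is false. However, the same patterns can be counted on most samples, on average, or in the worst case, and each count is equivalent to a standard guarantee (Section 3):

| Guarantee | Equivalent condition | Proof |
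|---|---|---|
| PAC | sub-exponential *essential* internal growth | Section 4 |
| PAC under every discarding rule | sublinear internal *entropy* | Section 5 |
| Failure probability at most $(1-\epsilon)^m e^{o(m)}$ | sub-exponential internal growth | Section 6 |

In each row, sufficiency adapts a classical argument, and our contribution is necessity. For the first row we prove a stronger, quantitative statement. With high probability, a decision of risk $V$ can be recomputed exactly from $O(mV+1)$ of its scenarios and $O(mV+1)$ bits. Examples marking the limits of these results are given in Section 7.

### Related works

Garatti & Campi (2022) and Campi & Garatti (2023) proved two-sided bounds between the risk and the fraction of scenarios needed to reproduce the decision. Their lower bounds on the risk need non-degeneracy or related assumptions, and a condition excluding concentrated masses. Calafiore (2026a) derived exact laws when the minimal reproducing subsample is unique. For degenerate programs, upper bounds are known (Garatti & Campi, 2025), and Calafiore (2026b) determined the sharp ones. No matching lower bound holds for that notion of complexity (see Example 2). Theorem 2 restores one by allowing side information.

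Two exact criteria for vanishing risk are already available. The sampling lemma for violator spaces (Gärtner & Welzl, 2001; Gärtner et al., 2008) identifies the expected risk with the expected fraction of support constraints. Evaluated conditional mutual information (Steinke & Zakynthinou, 2020) characterizes vanishing risk for consistent learners (Haghifam et al., 2021). Both describe the losses of the algorithm on random samples. Our first converse bounds its patterns on arbitrary sets, and it reconstructs the decision. This also differs from the conversion of learners into compression schemes (Moran & Yehudayoff, 2016; David et al., 2016), which changes the output of the learner.

Sufficient conditions based on data-dependent hypothesis classes go back at least to Cannon et al. (2002). Our second equivalence is modeled on the entropy criterion of Vapnik & Chervonenkis (1971) for a fixed class. For a fixed class, the distribution-free entropy and growth conditions coincide. For scenario programs they do not (Example 3).

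**Notation.** We write $[m]=\{1,\dots,m\}$, and $X^*$ for the set of finite tuples over $X$. For a tuple $\boldsymbol x$, $\mathrm{set}(\boldsymbol x)$ is the set of its entries and $\boldsymbol x_I$ is the subtuple indexed by $I$. Concatenation is written $(\boldsymbol x,\boldsymbol y)$. As usual in this literature, singletons and all events considered are assumed measurable.

## 2 Problem statement

### 2.1 Stable symmetric algorithms

Let $X$ be a set of constraints. Following Berger & Jungers (TMLR), we identify a decision with the set of constraints that it satisfies.

**Definition 1.** A *scenario decision algorithm* is a map $A:X^*\to2^X$ with $\mathrm{set}(\boldsymbol x)\subseteq A(\boldsymbol x)$ for all $\boldsymbol x$. It is *stable* if $A(\boldsymbol x,y)=A(\boldsymbol x)$ whenever $y\in A(\boldsymbol x)$. It is *symmetric* if permuting the input does not change the output.

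**Example 1 (Scenario programs).** Order the decisions by cost, with a fixed order among ties. Let $A(\boldsymbol x)$ be the first decision that satisfies all entries of $\boldsymbol x$, assuming that one always exists. Then $A$ is stable and symmetric, whatever the cost and the constraints. ◁

We use stability and symmetry only through the next lemma.

**Lemma 1.** *Let $A$ be stable and symmetric. If $\mathrm{set}(\boldsymbol x)\subseteq\mathrm{set}(\boldsymbol y)\subseteq A(\boldsymbol x)$, then $A(\boldsymbol y)=A(\boldsymbol x)$.*

*Proof.* Repeated use of stability gives $A(\boldsymbol x,\boldsymbol y)=A(\boldsymbol x)$ and $A(\boldsymbol y,\boldsymbol x)=A(\boldsymbol y)$. The two left-hand sides agree by symmetry. □

In particular, $A(\boldsymbol x)$ depends only on $\mathrm{set}(\boldsymbol x)$, so we may write $A(T)$ for a finite set $T$.

### 2.2 Three PAC properties

Let $\mu$ be a probability measure on $X$, and let $\boldsymbol x\sim\mu^m$ with $m\ge1$. Define

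$$V(\boldsymbol x)=1-\mu(A(\boldsymbol x)),\qquad \Gamma(\boldsymbol x)=\max_{I\subseteq[m]}\Big(V(\boldsymbol x_I)-\frac{m-|I|}{m}\Big),\qquad \beta(m,\epsilon)=\sup_\mu\mu^m(V\ge\epsilon).$$

Thus $V$ is the risk and $\beta$ is the worst-case failure probability. The quantity $\Gamma$ concerns the sampling-and-discarding method (Campi & Garatti, 2011), in which the user removes scenarios after seeing them. It is the largest amount by which the resulting risk can exceed the discarded fraction.

**Definition 2.** The algorithm $A$

1. is *PAC* if $\beta(m,\epsilon)\to0$ as $m\to\infty$, for every $\epsilon\in(0,1)$;
2. is *PAC under discarding* if $\sup_\mu\mu^m(\Gamma>\epsilon)\to0$ for every $\epsilon\in(0,1)$;
3. has *optimal confidence* if $\limsup_m\frac1m\ln\beta(m,\epsilon)\le\ln(1-\epsilon)$ for every $\epsilon\in(0,1)$.

Convex programs in finite dimension have all three properties.

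**Remark 1.** The exponent in property 3 cannot be improved. Let $A$ be stable and symmetric, with $y\notin A(\boldsymbol x)$ for some nonempty $\boldsymbol x$. Put mass $\epsilon$ on $y$ and spread the rest over $\mathrm{set}(\boldsymbol x)$. This gives $\beta(m,\epsilon)\ge(1-o(1))(1-\epsilon)^m$.

**Problem 1.** Find a necessary and sufficient condition for each property in Definition 2.

## 3 Three measures of internal growth

We first recall the quantities introduced by Berger & Jungers (TMLR). For a finite set $S\subseteq X$, let

$$\sigma(S)=\{A(\boldsymbol x)\cap S:\boldsymbol x\in S^*\},\qquad\rho(S)=|\sigma(S)|,\qquad\tau(m)=\max_{|S|\le m}\rho(S).$$

The algorithm has *slow internal growth* if $\ln\tau(m)=o(m)$. Note that $\rho$ is nondecreasing under inclusion. We add two variants.

**Definition 3.** For $G\subseteq X^m$, let

$$\tau_G(n)=\max_{|S|\le n}\big|\{A(\boldsymbol x)\cap S:\boldsymbol x\in G\cap S^m\}\big|.$$

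For $\delta\in(0,1)$, the *essential internal growth function* and the *internal entropy* are

$$\tau_\delta(m)=\sup_\mu\ \min_{G:\ \mu^m(G)\ge1-\delta}\tau_G(2m),\qquad H(m)=\sup_\mu\ \mathbb E_{\boldsymbol x\sim\mu^m}\ln\rho(\mathrm{set}(\boldsymbol x)).$$

In $\tau_\delta$, a set of inputs of probability at most $\delta$ is ignored, while $S$ remains arbitrary. Our main result is the following.

**Theorem 1.** *Let $A$ be a stable symmetric scenario decision algorithm.*

*(i) $A$ is PAC if and only if $\ln\tau_\delta(m)=o(m)$ for every $\delta\in(0,1)$.*

*(ii) $A$ is PAC under discarding if and only if $H(m)=o(m)$.*

*(iii) $A$ has optimal confidence if and only if $\ln\tau(m)=o(m)$.*

Since $H\le\ln\tau$ and $V\le\Gamma$, optimal confidence implies PAC under discarding, which implies PAC. Both implications are strict (Section 7).

Sufficiency in (i) and (iii) comes from one moment bound. Its proof is a double count of the kind used by Gärtner & Welzl (2001) and Campi & Garatti (2008).

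**Lemma 2.** *For every scenario decision algorithm, every $\mu$, every $G\subseteq X^m$ and every integer $k\ge0$,*

$$\mathbb E\big[V(\boldsymbol x)^k\,\mathbf 1_G(\boldsymbol x)\big]\le\tau_G(m+k)\Big/\binom{m+k}{k}.$$

*Consequently, for $\epsilon\in(0,1)$,*

$$\mu^m(G\cap\{V\ge\epsilon\})\le2\,\tau_G(2m)\,2^{-\epsilon m/2}.\tag{1}$$

*Proof.* Let $\boldsymbol z\sim\mu^{m+k}$. Call an $m$-element set $I\subseteq[m+k]$ *exact* if $\boldsymbol z_I\in G$ and $z_j\notin A(\boldsymbol z_I)$ for all $j\notin I$. Each $I$ is exact with probability $\mathbb E[V^k\mathbf 1_G]$. An exact $I$ is determined by the pattern $T=A(\boldsymbol z_I)\cap\mathrm{set}(\boldsymbol z)$, because $I=\{i:z_i\in T\}$. Hence at most $\tau_G(m+k)$ sets are exact, which gives the first bound.

For (1), apply Markov's inequality with $k=\lfloor\epsilon m/2\rfloor$. If $k\ge1$, then $\binom{m+k}k\epsilon^k\ge(\epsilon m/k)^k\ge2^k$. The case $k=0$ is trivial. □

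## 4 PAC implies slow essential growth

We show that a decision of low risk has a short description. The description consists of a few sampled scenarios and the address of a list of auxiliary constraints. It is decoded by running $A$ on both together.

**Definition 4.** A *dictionary* is a sequence $D=(\boldsymbol d_1,\boldsymbol d_2,\dots)$ in $X^*$ in which $\boldsymbol d_1$ is empty. The *complexity* of $\boldsymbol x\in X^m$ relative to $D$ is

$$\kappa_D(\boldsymbol x)=\min\big\{|I|+\lceil\log_2j\rceil:\ I\subseteq[m],\ j\ge1,\ A(\boldsymbol d_j,\boldsymbol x_I)=A(\boldsymbol x)\big\}.$$

Restricting to $j=1$ gives the complexity of Garatti & Campi (2025). In particular, $\kappa_D\le m$.

**Theorem 2.** *Let $A$ be stable and symmetric, let $\boldsymbol x\sim\mu^m$, and let $\delta\in(0,1)$.*

*(a) For every fixed dictionary $D$, with probability at least $1-\delta$,*

$$m\,V(\boldsymbol x)\le3\,\kappa_D(\boldsymbol x)+2\ln(4/\delta).$$

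*(b) There is a dictionary $D$, depending on $\mu$, $m$ and $\delta$, such that with probability at least $1-\delta$,*

$$\kappa_D(\boldsymbol x)\le10\,m\,V(\boldsymbol x)+3\ln(1/\delta)+7.$$

The certificate in (a) is valid for every distribution, however the dictionary was chosen before sampling. By (b), some certificate of this form is tight up to absolute constants for the decision actually returned.

### Proof of Theorem 2

We first bound the size of intersecting families of sequences. The exact extremal families are known (Ahlswede & Khachatrian, 1998; Frankl & Tokushige, 1999). For completeness, we prove the weaker estimate that we need, by a Fourier argument in the spirit of Friedgut (2008).

**Lemma 3.** *Let $t\ge0$ be an integer and $\mathcal F\subseteq\mathbb Z_3^m$. Suppose that any two members of $\mathcal F$, equal or not, agree in at least $t$ coordinates. Then $|\mathcal F|\le2^{-t}3^m$.*

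*Proof.* Let $\alpha=3^{-m}|\mathcal F|$ and $\omega=e^{2\pi\mathrm i/3}$. Consider the polynomial

$$W(\zeta)=9^{-m}\sum_{b,b'\in\mathcal F}\ \prod_{i=1}^m\big(1+\zeta\omega^{b_i-b_i'}+\zeta\omega^{2(b_i-b_i')}\big)=\sum_{c\in\mathbb Z_3^m}\zeta^{|c|}\,\Big|3^{-m}\sum_{b\in\mathcal F}\omega^{c\cdot b}\Big|^2,$$

where $|c|$ counts the nonzero coordinates of $c$. The $i$th factor of the product is $1+2\zeta$ if $b_i=b'_i$, and $1-\zeta$ otherwise. Hence $W(0)=\alpha^2$, $W(1)=\alpha$, and $(1+2\zeta)^t$ divides $W$.

The coefficients of $W$ are nonnegative, so $|W|\le\alpha$ on the unit circle. On that circle, $|2+\zeta|=|1+2\zeta|$. The maximum principle, applied to the polynomial $W(\zeta)(2+\zeta)^t/(1+2\zeta)^t$ at $\zeta=0$, gives $2^t\alpha^2\le\alpha$. □

Say that $\boldsymbol x$ *accepts* $\boldsymbol y$ if $\mathrm{set}(\boldsymbol y)\subseteq A(\boldsymbol x)$. In that case, let

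$$s(\boldsymbol x,\boldsymbol y)=\min\{|I|:A(\boldsymbol y,\boldsymbol x_I)=A(\boldsymbol x)\}.$$

This is well defined, since $I=[m]$ is admissible by Lemma 1. The next lemma is the key step. It bounds the number of scenarios that an accepted fresh sample fails to replace.

**Lemma 4.** *Let $\boldsymbol x\sim\mu^m$ and $\boldsymbol y\sim\mu^{2m}$ be independent. For every real $t\ge0$,*

$$\mathbb P\big(\boldsymbol x\text{ accepts }\boldsymbol y\text{ and }s(\boldsymbol x,\boldsymbol y)\ge t\big)\le2^{-t}.$$

*Proof.* Rounding up, we may assume that $t$ is an integer. Draw independent scenarios $u_{i,a}\sim\mu$ for $i\in[m]$ and $a\in\mathbb Z_3$, and let $U$ be the set of their values. For $b\in\mathbb Z_3^m$, put

$$\boldsymbol x^b=(u_{i,b_i})_{i\in[m]},\qquad\boldsymbol y^b=(u_{i,b_i+1},u_{i,b_i+2})_{i\in[m]}.$$

Each pair $(\boldsymbol x^b,\boldsymbol y^b)$ has the law of $(\boldsymbol x,\boldsymbol y)$. Let $\mathcal F$ be the set of those $b$ for which $\boldsymbol x^b$ accepts $\boldsymbol y^b$ and $s(\boldsymbol x^b,\boldsymbol y^b)\ge t$. The probability to be bounded equals $3^{-m}\,\mathbb E|\mathcal F|$.

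If $b\in\mathcal F$, then $U\subseteq A(\boldsymbol x^b)$, so $A(\boldsymbol x^b)=A(U)$ by Lemma 1. Now take $b,b'\in\mathcal F$ and let $I=\{i:b_i=b'_i\}$. The $i$th entry of $\boldsymbol x^{b'}$ occurs in $\boldsymbol x^b_I$ if $i\in I$, and in $\boldsymbol y^b$ otherwise. Therefore

$$\mathrm{set}(\boldsymbol x^{b'})\subseteq\mathrm{set}(\boldsymbol y^b,\boldsymbol x^b_I)\subseteq U\subseteq A(\boldsymbol x^{b'}).$$

Lemma 1 gives $A(\boldsymbol y^b,\boldsymbol x_I^b)=A(\boldsymbol x^{b'})=A(U)=A(\boldsymbol x^b)$. Hence $|I|\ge s(\boldsymbol x^b,\boldsymbol y^b)\ge t$. By Lemma 3, $|\mathcal F|\le2^{-t}3^m$. □

*Proof of Theorem 2(b).* Draw $\boldsymbol d_2,\boldsymbol d_3,\dots$ from $\mu^{2m}$, independently of each other and of $\boldsymbol x$. By Fubini's theorem, it suffices to prove the bound for this random dictionary. If $V\ge1/10$, the bound follows from $\kappa_D\le m$. All events below are therefore intersected with $\{V<1/10\}$.

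Let $\ell=-2m\log_2(1-V(\boldsymbol x))$. Given $\boldsymbol x$, each $\boldsymbol d_j$ with $j\ge2$ is accepted with probability $2^{-\ell}$. Let $J\ge2$ be the first accepted index. Encoding by such an index is a standard rejection-sampling device (see, e.g., Harsha et al., 2010). We have

$$\kappa_D(\boldsymbol x)\le s(\boldsymbol x,\boldsymbol d_J)+\lceil\log_2J\rceil.$$

Set $u=\log_2(4/\delta)$. Since $\mathbb E[J\mid\boldsymbol x]=1+2^\ell\le2^{\ell+1}$, Markov's inequality gives

$$\mathbb P(\log_2J\ge\ell+u)\le2^{1-u}.$$

Given $\boldsymbol x$, the law of $\boldsymbol d_J$ has density $2^\ell\,\mathbf 1[\boldsymbol x\text{ accepts }\boldsymbol y]$ with respect to $\mu^{2m}$. By Lemma 4, for every integer $r\ge0$,

$$\mathbb P\big(\lceil\ell\rceil=r,\ s(\boldsymbol x,\boldsymbol d_J)\ge2r+u\big)\le2^r\,2^{-2r-u}.$$

These bounds sum to $2^{1-u}$. Hence, outside an event of probability $2^{2-u}=\delta$,

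$$\kappa_D\le(2\ell+2+u)+(\ell+u+1)=3\ell+2\log_2(1/\delta)+7.$$

Finally, $2\log_2(1/\delta)\le3\ln(1/\delta)$, and $3\ell\le6mV/((1-V)\ln2)\le10mV$ when $V<1/10$. □

*Proof of Theorem 2(a).* We adapt the argument for stable compression schemes of Bousquet et al. (2020). Fix $\epsilon\in(0,1]$ and integers $i,j$. Let $E_{i,j}$ be the event that $V(\boldsymbol x)>\epsilon$ and $A(\boldsymbol d_j,\boldsymbol x_I)=A(\boldsymbol x)$ for some $I$ of size $i$. Let $R$ be an independent, uniformly random subset of $[m]$.

Given $\boldsymbol x\in E_{i,j}$, we have $R\supseteq I$ with probability $2^{-i}$. In that case $A(\boldsymbol d_j,\boldsymbol x_R)=A(\boldsymbol x)$ by Lemma 1. So $A(\boldsymbol d_j,\boldsymbol x_R)$ has risk above $\epsilon$ and contains every $x_l$ with $l\notin R$. Conditioning on $R$ and $\boldsymbol x_R$, we obtain

$$2^{-i}\,\mathbb P(E_{i,j})\le\mathbb E(1-\epsilon)^{m-|R|}=(1-\epsilon/2)^m.$$

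Summing over $0\le i\le t$ and $j\le2^{t-i}$ gives

$$\mathbb P(\kappa_D=t,\ V>\epsilon)\le(t+1)2^te^{-\epsilon m/2}.$$

This also holds trivially for $\epsilon>1$. Choose $\epsilon m=3t+2\ln(4/\delta)$ and sum over $t\ge0$. Since $2e^{-3/2}<1/2$, the total is at most $\frac\delta4\sum_t(t+1)2^{-t}=\delta$. □

### Proof of Theorem 1(i)

By (1), $\beta(m,\epsilon)\le\delta+2\tau_\delta(m)2^{-\epsilon m/2}$ for every $\delta$. This proves sufficiency.

Conversely, let $A$ be PAC. Fix $\delta\in(0,1)$ and $\epsilon\in(0,1/12)$, and put $k=\lceil11\epsilon m\rceil$. For large $m$,

$$\beta(m,\epsilon)\le\delta/2,\qquad10\epsilon m+3\ln(2/\delta)+7\le k\le m.$$

Given $\mu$, apply Theorem 2(b) with $\delta/2$. We obtain a dictionary $D$ for which $G=\{\kappa_D\le k\}$ has probability at least $1-\delta$.

Let $|S|\le2m$ and $\boldsymbol x\in G\cap S^m$. Then $A(\boldsymbol x)$ is determined by a subset of $S$ of some size $i\le k$, together with an index $j\le2^{k-i}$. Hence

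$$\tau_G(2m)\le\sum_{i\le k}\binom{2m}i2^{k-i}\le\Big(\frac{2m}k\Big)^k\sum_{i\le k}\binom{2m}i\Big(\frac k{2m}\Big)^i\le\Big(\frac{2em}k\Big)^k.$$

This bound does not depend on $\mu$. Thus $\limsup_m\frac1m\ln\tau_\delta(m)\le11\epsilon\ln\frac{2e}{11\epsilon}$. Letting $\epsilon\to0$ concludes the proof. □

## 5 Discarding and the internal entropy

For necessity in Theorem 1(ii), we resample from an empirical distribution. Decisions that differ on the sample then differ on sets of positive probability, and discarding lets the user select one that overfits. The selection step is the following lemma.

**Lemma 5.** *For every $c>0$, there is an integer $\lambda\ge1$ such that the following holds for all large $n$. Let $\mathcal T$ be a family of at least $e^{cn}$ subsets of $[2n]$. Draw $M=2\lambda n$ indices independently and uniformly from $[2n]$. With probability at least $1/(2\lambda)$, some $T\in\mathcal T$ receives at least $\lambda|T|+5n$ of the draws.*

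*Proof.* By the Sauer–Shelah lemma (see, e.g., Shalev-Shwartz & Ben-David, 2014, Lemma 6.10), a family that shatters no set of size $r$ has at most $\sum_{i<r}\binom{2n}i$ members. So $\mathcal T$ shatters a set $R$ of size at least $\gamma n$, where $\gamma>0$ depends only on $c$.

Let $Z_i$ be the number of draws equal to $i$, minus $\lambda$. Choose $T\in\mathcal T$, as a function of $(Z_i)_{i\in R}$ alone, such that $T\cap R=\{i\in R:Z_i>0\}$.

The $Z_i$ sum to zero, and those outside $R$ are exchangeable given those in $R$. So the conditional expectation of $\sum_{i\in T\setminus R}Z_i$ is at least $-|\sum_{i\in R}Z_i|$. The centered binomial variable $\sum_{i\in R}Z_i$ has variance at most $M$. Therefore

$$\mathbb E\sum_{i\in T}Z_i\ge\gamma n\,\mathbb E\max(Z_1,0)-\sqrt M.$$

As $n\to\infty$, $Z_1+\lambda$ converges in law to a Poisson variable $P_\lambda$ of mean $\lambda$. By the central limit theorem, we can fix $\lambda$ with $\mathbb E\max(P_\lambda-\lambda,0)>7/\gamma$. By Fatou's lemma, the right-hand side above is then at least $6n$ for large $n$. Since $\sum_{i\in T}Z_i\le M$, this sum is at least $5n$ with probability at least $n/M$. □

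### Proof of Theorem 1(ii)

*Necessity.* Suppose that $H(n)>2cn$ for some $c>0$ and infinitely many $n$. Fix such an $n$, large. Since $\ln\rho(S)\le|S|$, there is a measure $\mu$ under which a sample of size $n$ has $\rho\ge e^{cn}$ with probability at least $c$.

Draw $\boldsymbol z\sim\mu^{2n}$. Independently, draw $4n$ uniform indices in $[2n]$, and let $\boldsymbol x$ be the tuple of the corresponding entries of $\boldsymbol z$. Until $n$ distinct indices have appeared, each draw is new with probability at least $1/2$. By Markov's inequality, at least $n$ distinct indices appear with probability at least $1/2$. Given such indices, $\boldsymbol x$ contains a sample of law $\mu^n$. Hence $\rho(\mathrm{set}(\boldsymbol x))\ge e^{cn}$ with probability at least $c/2$.

Fix a value of $\boldsymbol z$ for which this last bound holds conditionally, and let $\nu$ be its empirical measure. Then $\boldsymbol x\sim\nu^{4n}$. Whenever $\rho(\mathrm{set}(\boldsymbol x))\ge e^{cn}$, the family

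$$\mathcal T=\big\{\{i\in[2n]:z_i\in A(\boldsymbol x_I)\}:I\subseteq[4n]\big\}$$

has at least $e^{cn}$ members.

Append an independent sample $\boldsymbol y\sim\nu^M$, with $M$ as in Lemma 5. With conditional probability at least $1/(2\lambda)$, some $h=A(\boldsymbol x_I)$ contains at least $M\nu(h)+5n$ entries of $\boldsymbol y$. Keep these entries and $\boldsymbol x_I$, and discard all others. By Lemma 1, the output is $h$. With $m=4n+M$, it follows that

$$m\,\Gamma(\boldsymbol x,\boldsymbol y)\ge M\nu(h)+5n-m\,\nu(h)\ge n.$$

Thus $\nu^m\big(\Gamma\ge\frac1{4+2\lambda}\big)\ge\frac c{4\lambda}$. As $n$ can be arbitrarily large, $A$ is not PAC under discarding.

*Sufficiency.* This is the symmetrization argument of Vapnik & Chervonenkis (1971). Let $m\epsilon^2\ge2$, let $\boldsymbol x,\boldsymbol y\sim\mu^m$ be independent, and put $S=\mathrm{set}(\boldsymbol x,\boldsymbol y)$.

If $\Gamma(\boldsymbol x)>\epsilon$, some $h=A(\boldsymbol x_I)$ contains more than $m(\mu(h)+\epsilon)$ entries of $\boldsymbol x$. By Chebyshev's inequality, with conditional probability at least $1/2$, it contains at most $m(\mu(h)+\epsilon/2)$ entries of $\boldsymbol y$. Then $T=h\cap S\in\sigma(S)$ satisfies

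$$\sum_{i=1}^m\big(\mathbf 1_T(x_i)-\mathbf 1_T(y_i)\big)>\epsilon m/2.$$

Swap each pair $(x_i,y_i)$ independently with probability $1/2$. This preserves both $S$ and the joint law. By Hoeffding's inequality, a fixed $T$ satisfies the last display with probability at most $e^{-\epsilon^2m/8}$ over the swaps. Hence

$$\mu^m(\Gamma>\epsilon)\le2\,\mathbb E\min\{1,\rho(S)e^{-\epsilon^2m/8}\}\le\frac{32H(2m)}{\epsilon^2m}+2e^{-\epsilon^2m/16}.$$

The last step applies Markov's inequality to the event $\ln\rho(S)>\epsilon^2m/16$. If $H(m)=o(m)$, the bound tends to zero. □

## 6 When is slow internal growth necessary?

We now show that the internal growth function governs the ratio $\beta(m,\epsilon)/(1-\epsilon)^m$ from both sides, for each individual algorithm.

**Proposition 1.** *Let $A$ be stable and symmetric.*

*(a) For $m\ge1$, $\epsilon\in(0,1)$ and $n=\lfloor m/(1-\epsilon)\rfloor$,*

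$$\beta(m,\epsilon)\le(n+1)\,\tau(n)\,(1-\epsilon)^m.$$

*(b) Let $|S|=n$, let $0<t<n$, and let $\rho_t$ be the number of members of $\sigma(S)$ of size $t$. For every integer $L\ge1$, with $m=Ln$ and $\epsilon=1-t/n$,*

$$\beta(m,\epsilon)\ge\rho_t\,e^{-2n/L}\,(1-\epsilon)^m.$$

*Proof.* (a) We have $m=\lfloor(n+1)(1-\epsilon)\rfloor$, so $m$ is a mode of the binomial law with parameters $n$ and $1-\epsilon$. Thus

$$\binom nm\epsilon^{n-m}(1-\epsilon)^m\ge\frac1{n+1}.$$

Now apply Markov's inequality and Lemma 2, with $G=X^m$ and $k=n-m$.

(b) Let $\mu$ be uniform on $S$, and let $T\in\sigma(S)$ have size $t$. Write $T=A(\boldsymbol v)\cap S$ with $\boldsymbol v\in S^*$. Then $\mathrm{set}(\boldsymbol v)\subseteq T\subseteq A(\boldsymbol v)$, so $A(T)\cap S=T$ by Lemma 1. Hence $V(\boldsymbol x)=\epsilon$ on the event $\mathrm{set}(\boldsymbol x)=T$. These events are disjoint for distinct $T$.

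All $m$ draws fall in $T$ with probability $(1-\epsilon)^m$. Condition on this, and split the first $Lt$ draws into rounds of length $L$, numbered $j=t,t-1,\dots,1$. Suppose that at most $j$ elements of $T$ are unseen before round $j$. Then at most $j-1$ are unseen after it, with probability at least $1-e^{-Lj/t}$. So all of $T$ is seen with conditional probability at least

$$\prod_{j=1}^t\big(1-e^{-Lj/t}\big)\ge\exp\Big(\frac tL\int_0^\infty\ln(1-e^{-u})\,du\Big)=e^{-\pi^2t/(6L)}\ge e^{-2n/L}.$$

Summing over $T$ concludes the proof. □

### Proof of Theorem 1(iii)

Sufficiency follows from Proposition 1(a).

For necessity, suppose that the internal growth is not slow. Then there are $c>0$ and sets $S$ of arbitrarily large size $n$ with $\rho(S)\ge e^{cn}$. For each of them, choose $t$ with $\rho_t\ge e^{cn}/(n+1)$. Since $\rho_t\le\binom nt$, the ratio $t/n$ stays away from $0$ and $1$ for large $n$. Along a subsequence, $t/n\to1-\epsilon_0$ with $\epsilon_0\in(0,1)$.

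Apply Proposition 1(b) with $L=\lceil4/c\rceil$. As $\beta$ is nonincreasing in its second argument, every $\epsilon\in(0,\epsilon_0)$ satisfies

$$\limsup_m\frac1m\ln\beta(m,\epsilon)\ge\ln(1-\epsilon_0)+\frac c{2L}.$$

For $\epsilon$ close enough to $\epsilon_0$, the right-hand side exceeds $\ln(1-\epsilon)$. So $A$ does not have optimal confidence. □

Proposition 1 also identifies the programs that obey a bound of the form that Calafiore & Campi (2006) proved in the convex case.

**Corollary 1.** *A stable symmetric algorithm has polynomially bounded internal growth if and only if there are constants $C,d\ge0$ such that $\beta(m,\epsilon)\le Cm^d(1-\epsilon)^{m-d}$ for all $m\ge1$ and $\epsilon\in(0,1)$.*

*Proof.* If $(n+1)\tau(n)\le Cn^d$ for all $n\ge1$, Proposition 1(a) gives the bound. Conversely, the bound and Proposition 1(b) with $L=n$ give $\rho_t\le e^2Cn^{3d}$ for $0<t<n$. Hence $\tau(n)\le2+e^2Cn^{3d+1}$. □

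## 7 Illustrative examples

The first two examples share one construction. The set $X$ is a disjoint union of finite sets $X_w$, $w\ge2$. Each *level* $w$ has an ordered list of subsets $h\subseteq X_w$ that ends with $X_w$. The decisions of level $w$ are the sets $X_2\cup\dots\cup X_{w-1}\cup h$. Decisions are ordered by level and then by the list, and $A$ returns the first one that contains the sample.

This is a scenario program. On a nonempty sample, its output belongs to the highest level that the sample meets.

### 7.1 The exceptional event must depend on the distribution

**Example 2.** Let $N=w^3$. The set $X_w$ has $N$ *positions* with $256$ elements each, and the positions are split into $w^2$ *groups* of size $w$. A *word* is a subset of $X_w$ with one element at each position.

There are $2^{8N}$ words. Each shares more than $N/4$ elements with at most $2^N256^{3N/4}=2^{7N}$ words. We can therefore greedily choose $2^N$ *codewords*, any two of which share at most $N/4$ elements. The list of level $w$ contains all sets of the following types, in this order:

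1. $X_w$ with one group removed;
2. $X_w$ with $\lceil w/2\rceil$ positions of one group removed;
3. the codewords;
4. $X_w$. ◁

**Proposition 2.** *The program in Example 2 is PAC, but not PAC under discarding. Moreover, for $m=128w^3$:*

*(a) every $G\subseteq X^m$ that satisfies $\mu^m(G)\ge1/2$ for all $\mu$ has $\tau_G(2m)\ge2^{m/128}$;*

*(b) for some $\mu$, with probability at least $3/4$, the risk is zero while every subsample giving the same decision has more than $m/256$ entries.*

*Proof.* An output of level $w$ and type 2 requires that all $w^2$ groups be sampled. An output of type 3 requires that more than $N/2$ positions be sampled.

*PAC.* Let $G$ be the set of samples of size $m$ whose output is not of type 3. Types 1 and 4 produce at most $(2m+1)^2$ patterns on $2m$ points. Type 2 produces at most $\sum_{w\le\sqrt m}w^22^w$ decisions. Thus $\tau_G(2m)=e^{O(\sqrt m)}$, and (1) controls the risk on $G$ uniformly in $\mu$.

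For type 3, take $\boldsymbol z\in X^{m+1}$. Call $i$ *bad* if deleting the $i$th entry gives an output of type 3 that violates $z_i$. At most one deletion lowers the highest sampled level. Suppose that two bad indices $i\ne j$ both leave it unchanged. Their codewords differ, because exactly one of them contains $z_i$. Yet they share more than $N/2-1\ge N/4$ sampled elements, a contradiction.

So at most two indices are bad. By exchangeability, $\mathbb E[V\mathbf 1_{X^m\setminus G}]\le2/(m+1)$. Hence $A$ is PAC.

*Claims (a) and (b).* Let $\mu$ be uniform on a codeword and $m=128N$. The probability that some group has $\lceil w/2\rceil$ unsampled positions is at most $w^22^we^{-64w}\le1/4$. Otherwise, the output is the decision given by that codeword. It has zero risk and requires more than $N/2$ scenarios, which proves (b). A set $G$ as in (a) must contain such a sample for every codeword. Since $|X_w|=2m$, taking $S=X_w$ proves (a).

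*Discarding.* Let $\mu$ be uniform on $X_w$ and $m=256\cdot128N$. By the same estimate, the scenarios that fall in a given codeword produce that codeword with probability at least $3/4$. So with probability at least $1/2$, at least half of the codewords are produced in this way. Their patterns on the sample are distinct, since each contains more than $N/2$ elements of its codeword. Thus $H(m)\ge\frac12(N-1)\ln2$, and Theorem 1(ii) applies. □

By (a), the set $G$ in Definition 3 cannot be chosen independently of $\mu$. By the proof of Theorem 1(i), neither can the dictionary in Theorem 2(b). By (b), that theorem fails for the usual notion of complexity.

### 7.2 Entropy and worst-case growth are different

**Example 3.** Let $X_w=K_w\cup P_w$, where $K_w$ and $P_w$ are disjoint sets of size $w$. The list of level $w$ starts with the sets $X_w\setminus\{k\}$ for $k\in K_w$. It continues with the sets $K_w\cup P$ for $P\subseteq P_w$, by increasing size. ◁

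**Proposition 3.** *The program in Example 3 is PAC under discarding, but it does not have optimal confidence.*

*Proof.* Since $\rho(X_w)\ge2^w$, the second claim follows from Theorem 1(iii).

For a sample of size $m$, let $W$ be the largest $w$ such that all of $K_w$ is sampled, with $W=0$ if there is none. Then $W\le m$ and $\rho\le(m+1)^2+2^{W+1}$.

Fix $\eta>0$, and let $w\ge\eta m\ge4$. Under any $\mu$, at least $w/2$ elements of $K_w$ have mass at most $2/w$. Each of them is sampled with probability at most $1-e^{-4/\eta}$. Occupancy counts are negatively associated (Dubhashi & Ranjan, 1998), so the probability that all are sampled is at most the product of these probabilities. Hence

$$\mathbb P(W\ge\eta m)\le m\,(1-e^{-4/\eta})^{\eta m/2}\to0,$$

uniformly in $\mu$. It follows that $H(m)=o(m)$, and Theorem 1(ii) gives the first claim. □

### 7.3 Stability cannot be dropped

**Example 4.** Let $X=[0,1]\times\{0,1\}$, and call $(u,1-c)$ the *twin* of $(u,c)$. Let $A(\boldsymbol x)$ consist of every segment $[0,1]\times\{c\}$ that $\boldsymbol x$ meets, together with the twins of all entries of $\boldsymbol x$. This algorithm is symmetric and monotone, but not stable. It is PAC and has optimal confidence, since $\beta(m,\epsilon)\le2(1-\epsilon)^m$.

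However, its essential growth is exponential. Let $\mu$ be uniform on one segment, let $\mu^m(G)\ge1-\delta$, and put $k=\lfloor m/2\rfloor$. Draw two candidates for each of the first $k$ entries, and one for every other entry. For some draw with distinct points, at least $(1-\delta)2^k$ of the $2^k$ resulting tuples lie in $G$. Let $S$ consist of the $m+k$ points and the twins of the $k$ first candidates. The tuples produce distinct patterns on $S$, so $\tau(2m)\ge\tau_\delta(m)\ge(1-\delta)2^k$. ◁

## 8 Conclusion

For stable symmetric algorithms, internal growth gives necessary and sufficient conditions for three guarantees. Its essential version characterizes the PAC property, its average version characterizes PAC under discarding, and the criterion of Berger and Jungers characterizes optimal confidence. Risk and description length also agree up to absolute constants, without any non-degeneracy assumption.

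Two questions remain. The dictionary in Theorem 2(b) is drawn from the unknown distribution and may need exponentially many entries, so the theorem does not give an efficient certification method. It would be useful to know for which programs a good dictionary can be built efficiently. Our converses also use symmetry, and they do not cover stable algorithms that depend on the order of the scenarios.

## References

R. Ahlswede and L. H. Khachatrian. The diametric theorem in Hamming spaces: optimal anticodes. *Advances in Applied Mathematics*, 20, 1998.

T. Alamo, R. Tempo, and E. F. Camacho. Randomized strategies for probabilistic solutions of uncertain feasibility and optimization problems. *IEEE Transactions on Automatic Control*, 54(11), 2009.

G. O. Berger and R. M. Jungers. PAC learnability of scenario decision-making algorithms: necessary conditions and sufficient conditions. *IEEE Control Systems Letters*, 9, 2025.

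G. O. Berger and R. M. Jungers. The internal growth function: a more general PAC framework for scenario decision making. *Transactions on Machine Learning Research* (TMLR). openreview.net/forum?id=HqPKJSAkrp.

O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *COLT*, 2020.

G. C. Calafiore. Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification. arXiv:2609.01355, 2026a.

G. C. Calafiore. Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351, 2026b.

G. C. Calafiore and M. C. Campi. The scenario approach to robust control design. *IEEE Transactions on Automatic Control*, 51(5), 2006.

M. C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19(3), 2008.

M. C. Campi and S. Garatti. A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality. *Journal of Optimization Theory and Applications*, 148(2), 2011.

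M. C. Campi and S. Garatti. Compression, generalization and learning. *Journal of Machine Learning Research*, 24(339), 2023.

A. Cannon, J. M. Ettinger, D. Hush, and C. Scovel. Machine learning with data dependent hypothesis classes. *Journal of Machine Learning Research*, 2, 2002.

O. David, S. Moran, and A. Yehudayoff. Supervised learning through the lens of compression. In *NeurIPS*, 2016.

D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures & Algorithms*, 13(2), 1998.

P. Frankl and N. Tokushige. The Erdős–Ko–Rado theorem for integer sequences. *Combinatorica*, 19, 1999.

E. Friedgut. On the measure of intersecting families, uniqueness and stability. *Combinatorica*, 28, 2008.

S. Garatti and M. C. Campi. Risk and complexity in scenario optimization. *Mathematical Programming*, 191, 2022.

S. Garatti and M. C. Campi. Non-convex scenario optimization. *Mathematical Programming*, 209, 2025.

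B. Gärtner, J. Matoušek, L. Rüst, and P. Škovroň. Violator spaces: structure and algorithms. *Discrete Applied Mathematics*, 156, 2008.

B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25, 2001.

M. Haghifam, G. K. Dziugaite, S. Moran, and D. M. Roy. Towards a unified information-theoretic framework for generalization. In *NeurIPS*, 2021.

P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan. The communication complexity of correlation. *IEEE Transactions on Information Theory*, 56(1), 2010.

K. Margellos, M. Prandini, and J. Lygeros. On the connection between compression learning and scenario based single-stage and cascading optimization problems. *IEEE Transactions on Automatic Control*, 60(10), 2015.

S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM*, 63(3), 2016.

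S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. In *COLT*, 2020.

V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability & Its Applications*, 16(2), 1971.
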